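# KALE Flow from Samples: A Sharp Regularization Threshold for Estimating the KL Gradient Flow

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how small the regularization $\lambda$ of the KALE flow can be if the flow is to recover the Kullback-Leibler (KL) gradient flow from $N$ samples of the target. For a Matérn kernel of Sobolev order $s$ on the $d$-dimensional torus and $\lambda=N^{-\alpha}$, the KALE consistently estimates the KL and the log-density ratio whenever $\alpha<2s/d$. We show that its flow fails earlier, at $\alpha=(2s-1)/d$. Between the two exponents, the flow with a bounded witness function stays a positive distance from the KL flow, for every pair of distinct smooth positive densities. Below the smaller exponent it is consistent when $d\ge2$, so the threshold is sharp. Without a bound on the witness, the same conclusions hold unless the witness diverges. For the lower bound, this alternative is removed by adding Brownian noise, which may be smaller than every power of $N$.

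## 1 Introduction

We consider the problem of estimating the Wasserstein gradient flow of the KL divergence [2] when the target $\mathbb Q$ is known only through $N$ samples. Glaser, Arbel and Gretton [1] proposed the gradient flow of the KALE, a kernel relaxation of the KL with regularization parameter $\lambda$. Their experiments show it following the KL flow for small $\lambda$, and they end by asking when it is a consistent estimator of that flow.

Removing the bias of the relaxation calls for $\lambda\to0$. The finite-sample bound of [1, Proposition 4] has the form $e^{C/\lambda}/\sqrt N$, and is informative only when $\lambda\gtrsim1/\log N$. One would expect much more to be true. The flow is driven by an estimate of the log-density ratio, so it is natural to guess that it is consistent whenever this estimate is.

In this paper, we show that this guess is false and locate the actual threshold. For a kernel of order $s$, a bounded witness and $\lambda=N^{-\alpha}$, we obtain the following.

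| Range of $\alpha$ | Estimates of the KL and log-ratio | Estimate of the KL flow |
|---|---|---|
| $0<\alpha<\frac{2s-1}{d}$ | consistent | consistent ($d\ge2$) |
| $\frac{2s-1}{d}\le\alpha<\frac{2s}{d}$ | consistent | **inconsistent** |

Section 2 treats the static problem. Section 3 establishes the threshold for the flow. Section 4 removes the bound on the witness.

**Related work.** Variational estimators of the KL were analysed in [3], including over bounded function classes, and in [4]. Our static result is of this familiar type and serves as a baseline.

The closest works on flows are [5, 6]. Stein et al. [5] prove Mosco convergence of MMD-regularized $f$-divergences as $\lambda\to0$ for a fixed target, and discuss the limit of their flows. Chen et al. [6] give convergence guarantees and a particle scheme for the $\chi^2$ analogue of the KALE. Chizat et al. [7] prove local convergence of Sobolev MMD flows to regular targets. To our knowledge, neither a threshold for consistency nor a gap between the static and dynamic problems has been established for such flows.

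It is known that convergence of energies does not by itself give convergence of gradient flows [10]. The standard examples are "wiggly" energies with prescribed oscillations [11, 12]. Here the oscillations come from the sample.

Several of our tools are borrowed. The entropy is used to gain a derivative in blob methods [8, 9], and the joint density of the particles is used to analyse SVGD in [13, 14]. We also use modulated energies [15], sampling inequalities in the manner of [16], and an iteration of De Giorgi type.

## 2 Estimating the KL using KALE

**Setting and notation.** We work on $\mathbb T=\mathbb R^d/\mathbb Z^d$ and fix a horizon $T>0$. Let $\widehat{\mathbb Q}$ be the empirical measure of $N$ independent draws from $\mathbb Q$. We write
$$\lambda=N^{-\alpha}\ \ (\alpha>0),\qquad \delta=N^{-1/d},\qquad \varepsilon=\lambda^{1/(2s)}.$$
Thus $\delta$ is the spacing of the sample and $\varepsilon$ is the resolution of the KALE. Nonnegative variables $Z_N$ are *bounded away from zero in probability* if $\lim_{c\downarrow0}\limsup_N\Pr(Z_N\le c)=0$.

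**Assumption 1 (Kernel).** The RKHS $\mathcal H$ has norm $\|h\|_{\mathcal H}^2=\int hAh$, where $A=(1-\Delta)^s$ and $s>d/2+2$ is an integer.

This is the periodic Matérn kernel. It satisfies both kernel assumptions of [1].

**Assumption 2 (Source and target).** The source $\rho_0$ and the density $q$ of $\mathbb Q$ are distinct, smooth, positive probability densities. The initial measure $\mathbb P_0$ is either $\rho_0$ or the empirical measure of $M\ge N^{1+1/d}$ independent draws from $\rho_0$, independent of $\widehat{\mathbb Q}$.

The KL flow is the smooth solution of
$$\partial_t\rho_t=\operatorname{div}(\rho_t\nabla g_t),\qquad g_t=\log(\rho_t/q).$$
The maximum principle gives $\|g_t\|_\infty\le\|g_0\|_\infty$.

**Definition 1 (KALE with witness bound $K$).** For $K\in(\|g_0\|_\infty,\infty]$, let
$$F(\mathbb P)=\max_{h\in\mathcal H,\ \|h\|_\infty\le K}J(h,\mathbb P),\qquad J(h,\mathbb P)=1+\int h\,d\mathbb P-\int e^h d\widehat{\mathbb Q}-\frac\lambda2\|h\|_{\mathcal H}^2.$$
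The maximizer is the *witness* of $\mathbb P$.

For $K=\infty$, $(1+\lambda)F$ is the KALE of [1]. We drop the factor $1+\lambda$, which only rescales time by a factor tending to one. A finite $K$ never excludes the true log-ratio $g_t$.

**Proposition 1 (Static threshold).** *Under Assumptions 1 and 2, let $h_0$ be the witness of $\mathbb P_0$.*

*(i) If $\alpha<2s/d$, then $\|h_0-g_0\|_\infty\to0$ and $F(\mathbb P_0)\to\mathrm{KL}(\rho_0\,\|\,\mathbb Q)$ in probability.*

*(ii) If $\alpha>2s/d$ and $K=\infty$, then $F(\mathbb P_0)\to\infty$ in probability.*

## 3 Estimating the KL Flow using the KALE Flow

With $h_t$ the witness of $\mathbb P_t$, the KALE flow and its error are
$$\partial_t\mathbb P_t=\operatorname{div}(\mathbb P_t\nabla h_t),\qquad \mathrm{Err}=\sup_{t\le T}W_1(\mathbb P_t,\rho_t).\tag{1}$$
For an empirical $\mathbb P_0$, this is KALE particle descent in continuous time. All proofs are in the appendix.

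**Theorem 1 (Dynamic threshold).** *Under Assumptions 1 and 2, let $K<\infty$.*

*(i) If $(2s-1)/d\le\alpha<2s/d$, then $\mathrm{Err}$ is bounded away from zero in probability.*

*(ii) If $\alpha<(2s-1)/d$ and $d\ge2$, then $\mathrm{Err}\to0$ in probability.*

**Where the exponent comes from.** Heuristically, the sample creates ripples of height $\delta^{2s}/\lambda$ and width $\delta$ in the witness. The static estimates require the height of these ripples to vanish. The flow requires their slope $\delta^{2s-1}/\lambda$ to vanish.

This heuristic ignores the response of the source, which could gather into clumps much wider than $\delta$ and slide over the ripples. The next estimate rules this out. It underlies both parts of the theorem.

**Proposition 2 (Regularity of the witness along the flow).** *Under Assumptions 1 and 2, let $K<\infty$, $\alpha<2s/d$ and $\ell=\max(\delta,\lambda^{1/(2s-1)})$. Then*
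$$\int_0^T\big(\lambda\|\nabla h_t\|_{\mathcal H}^2+\|\nabla^2h_t\|_{L^1}\big)dt=O_P(\ell^{2s-2}/\lambda).$$

When $\ell=\delta$, the proposition forces a consistent flow to copy the sampling fluctuations of $\widehat{\mathbb Q}$ at scale $L\delta$, for $L$ a large constant. These fluctuations do not move. On the other hand, the energy balance forces a consistent flow to carry its own fluctuations with velocity $-\nabla g_t$. The two requirements are incompatible.

## 4 Removing the Bound on the Witness

### 4.1 The unconstrained flow

The flow of [1] agrees with the flow in Theorem 1 as long as its witness stays bounded.

**Corollary 1.** *Under Assumptions 1 and 2, let $K=\infty$. Fix any $K'<\infty$, and let $\mathcal B$ be the event $\sup_{t\le T}\|h_t\|_\infty\le K'$.*

*(i) If $(2s-1)/d\le\alpha<2s/d$, then $\lim_{c\downarrow0}\limsup_N\Pr(\mathrm{Err}\le c,\ \mathcal B)=0$. Moreover, $\sup_{t\le T}\|h_t-g_t\|_\infty$ is bounded away from zero in probability.*

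*(ii) If $\alpha<(2s-1)/d$ and $d\ge2$, then $\Pr(\mathrm{Err}>c,\ \mathcal B)\to0$ for every $c>0$.*

In case (i), the log-ratio estimate of the original method is uniformly consistent at time zero, but on no time interval $[0,T]$.

### 4.2 Negligible noise

Corollary 1(i) leaves open that the witness diverges somewhere while $\mathbb P_t$ remains accurate. A very small diffusion excludes this. Consider
$$\partial_t\mathbb P_t=\operatorname{div}(\mathbb P_t\nabla h_t)+\tau\Delta\mathbb P_t,\qquad\mathbb P_0=\rho_0.\tag{2}$$

**Theorem 2 (Inconsistency with an unconstrained witness).** *Under Assumptions 1 and 2, let $K=\infty$ and $(2s-1)/d<\alpha<2s/d$. Suppose that $0<\tau\le\lambda$ and $\log(1/\tau)=o(N^{\alpha-(2s-1)/d})$. Then the error of (2) is bounded away from zero in probability.*

For example, $\tau=\exp(-N^c)$ is allowed for small $c>0$. This additive noise differs from the noise injection of [1].

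## 5 Discussion and further work

We have shown that estimating the KL flow with the KALE requires more regularization, by a factor $N^{1/d}$, than estimating the KL. Accuracy of the initial density-ratio estimate therefore does not certify a choice of $\lambda$.

The two-sided threshold is unconditional for a bounded witness. For the unconstrained, noiseless flow we prove only Corollary 1, and we do not know whether its witness stays bounded. Our results concern continuous time and use more particles than target samples. The case $M=N$, the positive result for $d=1$, and the Gaussian kernel remain open. So does the limit of the flow beyond the threshold.

---

# Appendix

Appendix A sets up the optimality condition and the energy balance. Appendices B to E prove the statements of the main text. Appendix F contains three static lemmas, which use only the standard inequalities and the optimality condition of Appendix A.

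## A Mathematical Background

Unless stated otherwise, $\alpha<2s/d$ and $N$ is large. Constants may depend on $d,s,\alpha,q,\rho_0,T$, and on $K$ when it is finite. We discard events of vanishing probability, so terms tending to zero in probability are written $o(1)$.

**Standard inequalities.** Since $H^{s-2}\subset C^0$, we have $\mathcal H\subset C^2$, and finite measures belong to $H^{2-s}$. We also use the following.

- *Bramble–Hilbert.* Let $B$ be a ball or cube of size $r$, let $1<\beta\le2$, and let $(n-j)\beta>d$. For $f\in W^{n,\beta}(B)$ there is a polynomial $\pi$ of degree less than $n$ with
$$\sum_{i\le j}r^i\sup_B|\nabla^i(f-\pi)|\lesssim r^n\Big(r^{-d}\int_B|\nabla^nf|^\beta\Big)^{1/\beta}.$$
- *Moser.* If $\|h\|_\infty\le K<\infty$, a product of derivatives of $h$ of total order $n$ has $L^2(\mathbb T)$ norm $\lesssim\|\nabla^nh\|_2$.

**The witness.** Adding the variational inequalities for the witnesses $h,h'$ of $\mathbb P,\mathbb P'$ gives
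$$\lambda\|h-h'\|_{\mathcal H}^2+\int(e^h-e^{h'})(h-h')\,d\widehat{\mathbb Q}\le\int(h-h')\,d(\mathbb P-\mathbb P').\tag{3}$$
The velocity is therefore Lipschitz in position and in $\mathbb P$. Hence (1) and (2) are well posed, and $F$ has first variation $h$.

The derivative of $J$ at $h$ is a nonnegative distribution on $\{h>-K\}$ and a nonpositive one on $\{h<K\}$. Consequently
$$\mathbb P=e^h\widehat{\mathbb Q}+\lambda Ah+\mu_+-\mu_-,\tag{4}$$
where $\mu_\pm$ are finite nonnegative measures supported on $\{h=\pm K\}$. They vanish if $K=\infty$. In particular $h\in H^{s+2}$. Since $h$ is extremal on these supports,
$$\nabla h=0\quad\text{and}\quad\pm\Delta h\le0\qquad\text{on }\operatorname{supp}\mu_\pm.\tag{5}$$

**Lemma 1 (Energy balance).** *Consider (1), or (2) with $\tau\le\lambda$. Put $E_t=F(\mathbb P_t)-J(g_t,\mathbb P_t)$. Uniformly for $t\le T$,*
$$E_t+\lambda\|h_t\|_{\mathcal H}^2+\int_0^T\!\!\int|\nabla h|^2d\mathbb P\lesssim1,\tag{6}$$
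$$\lambda\|h_t-g_t\|_{\mathcal H}^2+\int\min(1,|h_t-g_t|^2)\,d\widehat{\mathbb Q}+\Big(\int|e^{h_t}-e^{g_t}|\,d\widehat{\mathbb Q}\Big)^2+(\mu_++\mu_-)(\mathbb T)\lesssim E_t,\tag{7}$$
$$E_t+\int_0^t\!\!\int|\nabla(h-g)|^2d\mathbb P=\int g_t\,d(\mathbb P_t-\rho_t)+\int_0^t\!\!\int(|\nabla g|^2-2\partial_tg)\,d(\mathbb P-\rho)+o(1).\tag{8}$$
*In particular, the left side of (8) is at most $C\,\mathrm{Err}+o(1)$.*

*Proof.* For $g\in\mathcal H$, testing (4) with $w=h-g$ gives
$$F(\mathbb P)-J(g,\mathbb P)=\int e^g(we^w-e^w+1)\,d\widehat{\mathbb Q}+\frac\lambda2\|w\|_{\mathcal H}^2+\int(K-g)\,d\mu_++\int(K+g)\,d\mu_-.$$
The last two terms are absent if $K=\infty$. Taking $g=0$ shows that $\lambda\|h\|^2_{\mathcal H}\le2F$.

Along the flow,
$$\frac{dF}{dt}=-\int|\nabla h|^2d\mathbb P+\tau\int\Delta h\,d\mathbb P.$$
The last term is bounded, because $J(h,\mathbb P)\ge0$ implies $\|h\|_{\mathcal H}\lesssim1/\lambda$. With Proposition 1(i), this proves (6).

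Taking $g=g_t$ proves (7). Indeed, $we^w-e^w+1$ dominates multiples of both $\min(1,w^2)$ and $\min(|e^w-1|,|e^w-1|^2)$.

Finally,
$$\frac d{dt}\Big(F-2\int g\,d\mathbb P\Big)=-\int|\nabla(h-g)|^2d\mathbb P+\int(|\nabla g|^2-2\partial_tg)\,d\mathbb P+O(\sqrt\lambda).$$
The KL flow satisfies $-\frac d{dt}\int g\rho=\int(|\nabla g|^2-2\partial_tg)\rho$. Subtract the two identities and integrate. Then (8) follows from Proposition 1(i) and $J(g_t,\mathbb P_t)=\int g_t\,d\mathbb P_t+o(1)$. ∎

## B Proof of Proposition 1

**Proof of (i).** Write $g=g_0$. Let $\Phi$ be the $C^1$ function equal to $e^u-1$ on $[-1,1]$ and affine on either side, so that $u\Phi(u)\gtrsim u^2$. Convex minimization gives $w\in\mathcal H$ with
$$\lambda Aw+e^g\Phi(w)\widehat{\mathbb Q}=(\mathbb P_0-\rho_0)-e^g(\widehat{\mathbb Q}-\mathbb Q)-\lambda Ag.$$

Fix $x_0\in\mathbb T$ and a large constant $L$. Let $\varphi$ be the periodization of $\exp\big(-\sqrt{1+|x-x_0|^2/(L\varepsilon)^2}\big)$. Then $|\nabla^j\varphi|\lesssim(L\varepsilon)^{-j}\varphi$, so $\varphi$ is comparable to a constant on cubes of side $\varepsilon$. Put
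$$\mathcal N^2=\sum_{j\le s}\varepsilon^{2j}\int\varphi|\nabla^jw|^2.$$

Test the equation with $\varphi w$. The left side is at least
$$\lambda\int\varphi|\nabla^sw|^2+c\int\varphi w^2d\widehat{\mathbb Q}-CL^{-1}\mathcal N^2.$$
For $L$ large this is $\gtrsim\mathcal N^2$, by the second bound of Lemma 3 and interpolation on cubes of side comparable to $\varepsilon$.

By the first bound of Lemma 3 and Cauchy–Schwarz, the right side is at most $o(1)(\int\varphi)^{1/2}\mathcal N$. Hence $\mathcal N=o(\varepsilon^{d/2})$. Sobolev embedding gives $|w(x_0)|\lesssim\varepsilon^{-d/2}\mathcal N=o(1)$, uniformly in $x_0$.

Thus $g+w$ satisfies the unconstrained optimality condition and lies strictly within the bound $K$. It is therefore $h_0$. The value converges because
$$J(g,\mathbb P_0)\le F(\mathbb P_0)\le1+\int h_0\,d\mathbb P_0-\int e^{h_0}d\widehat{\mathbb Q}.$$

**Proof of (ii).** Take a grid of side comparable to $\delta$, fine enough that the cubes containing a sample have total $\rho_0$-mass at most $1/2$. Let $f$ be a sum of rescaled nonnegative bumps of height one, one in each remaining cube.

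Then $f$ vanishes on the sample, $\int f\,d\mathbb P_0\gtrsim1$, and $\|f\|_{\mathcal H}^2\lesssim\delta^{-2s}$. Optimizing $J(uf,\mathbb P_0)$ over $u>0$ gives $F(\mathbb P_0)\gtrsim\delta^{2s}/\lambda\to\infty$. ∎

## C Proof of Proposition 2

We bound the compression rate $\int\Delta h\,d\mathbb P$ from both sides.

**Lower bound.** We claim that
$$\int_0^T\!\!\int\Delta h_t\,d\mathbb P_t\,dt\ge-C/\ell.\tag{9}$$
If $\mathbb P_0=\rho_0$, then $\mathbb P_t$ has a density $p_t$. The left side equals $\int p_T\log p_T-\int\rho_0\log\rho_0$, which is at least $-C$.

For particles, suppose that moving one particle by $v$ changes the witness by $w$. Sobolev interpolation, Lemma 3 and (3) give
$$\varepsilon^{d+2}\|\nabla w\|_\infty^2\lesssim\|w\|_2^2+\lambda\|w\|_{\mathcal H}^2\lesssim\|\nabla w\|_\infty|v|/M.$$
The Lipschitz vector field driving the configuration $\mathbf y\in\mathbb T^M$ therefore has divergence $-M\int\Delta h\,d\mathbb P+O(\varepsilon^{-d-2})$ almost everywhere.

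Let $f_t$ be the density of $\mathbf y_t$ given $\widehat{\mathbb Q}$. Liouville's formula gives, almost surely,
$$\frac1M\log f_T(\mathbf y_T)\le\log\|\rho_0\|_\infty+\int_0^T\!\!\int\Delta h\,d\mathbb P+\frac{C}{M\varepsilon^{d+2}}.$$
Since $\mathbb T^M$ has volume one, $\Pr(f_T(\mathbf y_T)\le e^{-M})\le e^{-M}$. Also $M\varepsilon^{d+2}\ge\varepsilon\ge\ell$. This proves (9).

**Upper bound.** Use the decomposition $\widehat{\mathbb Q}=(q+\xi)\,dx+\Xi$ of Lemma 4, with $\kappa$ to be chosen. Work on the event $\|G\|_2\le\Lambda\delta^{s-1}$, where $\Lambda\ge1$. Its probability is at least $1-C_\kappa/\Lambda$. Put $X=\|\nabla h\|_{\mathcal H}$ and $S^2=\int|\nabla h|^2d\mathbb P$.

By (6), $\lambda\|h\|_{\mathcal H}\to0$. Lemma 5(a) with $n=s$ then shows that all balls of radius $1/4$ are filled, in the sense of Appendix F. Lemma 5(c) gives
$$\|\nabla^2h\|_1\lesssim S/\ell+\Lambda\ell^{s-1}X+\lambda X^2,\tag{10}$$
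with a constant independent of $\kappa$ and $\Lambda$.

By (4) and (5),
$$\int\Delta h\,d\mathbb P\le-\lambda X^2+\int qe^h\Delta h+\int\xi e^h\Delta h+\langle\Xi,e^h\Delta h\rangle.$$
The second term is at most $\int e^h\Delta q\le C$, because $e^h\Delta h\le\Delta e^h$. The third is at most $C\kappa\|\nabla^2h\|_1$. The fourth is at most $C\Lambda\delta^{s-1}X$, by Moser's inequality.

Insert (10), choose $\kappa$ small, and apply Young's inequality:
$$\int\Delta h\,d\mathbb P\le-\frac\lambda2X^2+C\big(1+S/\ell+\Lambda^2\ell^{2s-2}/\lambda\big).$$
Integrate in time, using (6), (9) and $1/\ell\le\ell^{2s-2}/\lambda$. This gives $\int_0^T\lambda X^2\lesssim\Lambda^2\ell^{2s-2}/\lambda$. The Hessian bound follows from (10). ∎

## D Proof of Theorem 1 and Corollary 1

### D.1 Proof of Theorem 1(i)

Fix a smooth probability density $\psi$ supported in the unit ball, and put $\psi_r=r^{-d}\psi(\cdot/r)$.

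We say that the flow *copies the sample* if, for every $\eta>0$, there are $\Lambda\ge1$ and $c_1>0$ with the following property. For each fixed $L\ge1$, outside an event of probability $\eta+o(1)$, the bound $\mathrm{Err}\le c_1$ implies
$$\operatorname{Leb}\big\{(x,t)\in\mathbb T\times[0,T]:\ |\psi_{L\delta}*\lambda Ah_t|(x)>\Lambda L^{1-s}\big\}\le\eta.\tag{11}$$

In the setting of Theorem 1(i), $\ell=\delta$ and
$$\|\psi_r*\lambda Ah\|_2\lesssim r^{1-s}\lambda\|\nabla h\|_{\mathcal H}+\lambda.$$
Proposition 2 and Chebyshev's inequality show that the flow copies the sample. The next lemma therefore completes the proof.

**Lemma 2.** *Let $(2s-1)/d\le\alpha<2s/d$. If (1), or (2) with $\tau\le\lambda$, copies the sample, then $\mathrm{Err}$ is bounded away from zero in probability.*

*Proof.* Since $g_0$ is not constant, there is $v_0>0$ such that
$$\mathcal U=\{(x,t):t\le T/2,\ |\nabla g_t(x)|\ge v_0\}$$
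has positive measure. Fix $\eta<\operatorname{Leb}(\mathcal U)/14$ and the corresponding $\Lambda,c_1$. We will choose $L$ large, and then $c\le c_1$ small. Put
$$r=L\delta,\qquad U_t=\psi_r*\mathbb P_t,\qquad Z=\psi_r*\widehat{\mathbb Q},\qquad t_1=2r/v_0,\qquad x'=x-t_1\nabla g_t(x).$$
Suppose that $\mathrm{Err}\le c$ and that (11) holds.

*The source follows the sample.* By (4),
$$U-e^gZ-\psi_r*\lambda Ah=\psi_r*\big((e^h-e^g)\widehat{\mathbb Q}+\mu_+-\mu_-\big)+\big(\psi_r*(e^g\widehat{\mathbb Q})-e^gZ\big).$$
By Lemma 1, the right side has $L^1$ norm $\lesssim\sqrt c+o(1)$. For small $c$, it follows that
$$|U_t(x)-e^{g_t(x)}Z(x)|\le2\Lambda L^{1-s}\quad\text{outside a set of measure }2\eta.\tag{12}$$

*The source is transported.* With $v=\nabla g_t(x)$ and $0\le u\le t_1$,
$$\frac d{du}U_{t+u}(x-uv)=\int\Big[\nabla\psi_r(x-uv-y)\cdot(\nabla h_{t+u}(y)-v)+\tau\Delta\psi_r(x-uv-y)\Big]d\mathbb P_{t+u}(y).$$
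On the support of the integrand, $|v-\nabla g_{t+u}(y)|\lesssim r$. The map $x\mapsto x-u\nabla g_t(x)$ is a diffeomorphism with Jacobian $1+o(1)$. Integrating and using (8), we obtain
$$\iint_{\mathcal U}|U_{t+t_1}(x')-U_t(x)|\lesssim\int_0^T\!\!\int|\nabla(h-g)|\,d\mathbb P+r+\frac\tau r\lesssim\sqrt c+o(1).$$
For small $c$, this difference is at most $L^{1-s}$ outside a set of measure $\eta$. The same holds for $|e^{g_{t+t_1}(x')}-e^{g_t(x)}|Z(x')$, whose integral is $O(r)$.

Apply (12) at both $(x,t)$ and $(x',t+t_1)$. Outside a set of measure $7\eta$, and hence on at least half of $\mathcal U$,
$$|Z(x')-Z(x)|\le C\Lambda L^{1-s}.\tag{13}$$

*The sample is not translation invariant.* Fix $(x,t)\in\mathcal U$. The points $x,x'$ are deterministic and at least $2r$ apart. Thus $Z(x')-Z(x)$ is an average of $N$ i.i.d. variables with variance comparable to $r^{-d}$ and third absolute central moment $O(r^{-2d})$.

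Since $Nr^d=L^d$, the Berry–Esseen theorem bounds the probability of (13) by
$$C\big(\Lambda L^{1-s+d/2}+L^{-d/2}\big).$$
By Fubini's theorem and Markov's inequality, (13) holds on half of $\mathcal U$ with at most twice this probability. As $s>d/2+1$, this is below $\eta$ for $L$ large. Hence $\limsup_N\Pr(\mathrm{Err}\le c)\le2\eta$. ∎

### D.2 Proof of Theorem 1(ii)

Here $\lambda=\ell^{2s-1}$, and $\delta/\ell$ is a negative power of $N$. Let $\mathcal L=q^{-1}\operatorname{div}(q\nabla\,\cdot)$. For $\phi$ in a bounded subset of $C^\infty$, put $u=\nabla\phi\cdot\nabla h+\mathcal L\phi$.

Since $qe^hu=\operatorname{div}(qe^h\nabla\phi)$ has integral zero, (4) and (5) give
$$\int u\,d\mathbb P=\int e^hu\,d(\widehat{\mathbb Q}-\mathbb Q)+\lambda\langle h,u\rangle_{\mathcal H}+\int\mathcal L\phi\,d(\mu_+-\mu_-).$$

The highest-order part of $\langle h,u\rangle_{\mathcal H}$ integrates by parts to $-\frac12\int\Delta\phi\,|\nabla^sh|^2$. Thus $|\langle h,u\rangle_{\mathcal H}|\lesssim1+\|h\|_{\mathcal H}^2$. By (7), the last two terms are $O(E_t+\lambda)$.

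For the first term, note that $\|\nabla h\|_2^2=-\int h\Delta h\lesssim\|\nabla^2h\|_1$. Lemma 4(b) and Moser's inequality bound this term by a multiple of
$$(\log N)^2\Big[\delta\big(1+\|\nabla^2h\|_1\big)+\delta^s\big(1+\|\nabla h\|_{\mathcal H}\big)\Big].$$
By Proposition 2, its time integral is $O_P\big((\log N)^2\delta/\ell\big)=o(1)$.

Now let $\phi$ solve the backward equation $\partial_t\phi+\mathcal L\phi=0$, with value $f$ at the final time. Then $\int\phi\,d\rho$ is constant, while $\frac d{dt}\int\phi\,d\mathbb P=-\int u\,d\mathbb P$. Uniformly for $t\le T$ and $f$ in a bounded subset of $C^\infty$,
$$\Big|\int f\,d(\mathbb P_t-\rho_t)\Big|\le o(1)+C\int_0^tE.\tag{14}$$

Inserting this into (8) gives $E_t\le o(1)+C\int_0^tE$. Gronwall's lemma yields $\sup_tE_t\to0$. Then (14) and mollification of Lipschitz test functions give $\mathrm{Err}\to0$. ∎

### D.3 Proof of Corollary 1

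We may assume $K'>\|g_0\|_\infty$. On $\mathcal B$, the unconstrained flow also solves (1) with bound $K'$. Uniqueness and Theorem 1 give both statements involving $\mathcal B$.

If $\sup_t\|h_t-g_t\|_\infty\le c\le1$, then $\mathcal B$ holds with $K'=\|g_0\|_\infty+1$. Testing (4) with mollified Lipschitz functions also gives $\mathrm{Err}\le Cc+o(1)$. The remaining claim follows. ∎

## E Proof of Theorem 2

By Lemma 2, it suffices to show that the flow copies the sample. We localize Appendix C to small space-time cells and discard those on which the witness is uncontrolled.

**Step 1: Local entropy.** The solution has a classical positive density $p$. Its drift is $O(1/\lambda)$. Duhamel's formula on time intervals of length $c\tau\lambda^2$ therefore gives $p\lesssim(\tau\lambda)^{-d}$. Thus $\zeta=p\log p$ satisfies
$$|\zeta|\lesssim\log(1/\tau)\,(p+\lambda),\qquad p\Delta h\ge\partial_t\zeta-\operatorname{div}(\zeta\nabla h)-\tau\Delta\zeta.\tag{15}$$
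The second inequality is the chain rule with the term $\tau|\nabla p|^2/p$ dropped. This is our only use of $\tau>0$.

**Step 2: Good cells.** Given $z=(x,t)\in\mathbb T\times[0,T-\delta]$, let $\langle\cdot\rangle$ denote the time average over $[t,t+\delta]$. Centre space at $x$ and take $\varepsilon$ as the unit of length. Divide measures by $\varepsilon^d$, replace $G$ from Lemma 4 by $\varepsilon^{1-s}G$, and keep the same names. Then
$$\mathbb P=e^h\widehat{\mathbb Q}+(\varepsilon^2-\Delta)^sh,\qquad\varepsilon^2\partial_tp=\operatorname{div}(p\nabla h)+\tau\Delta p.\tag{16}$$
The zeroth-order term $\lambda h$ is $O(\sqrt\lambda)$, by (6).

Put $\sigma=\delta/\varepsilon$, which tends to zero. The hypotheses give
$$\varepsilon\le\sigma^{2s-1},\qquad(\varepsilon^2/\delta)\log(1/\tau)=o(\sigma^{2s-2}).$$

Write $B_R$ for the centred ball of radius $R$, and $b_n=\sum_{j=1}^n|\nabla^jh|$. Define
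$$X(R)=\|b_{s+1}\|_{L^2(B_R)},\quad Y(R)=\|b_s\|_{L^2(B_R)},\quad D(R)=\langle X(R)^2\rangle,\quad S^2=\int_{B_4}|\nabla h|^2d\mathbb P,$$
$$\mathcal E=\|\nabla^s(h-g)\|_{L^2(B_4)}^2+\int_{B_4}\min(1,|h-g|^2)\,d\widehat{\mathbb Q}.$$
Call $z$ *good* if
$$\|G\|_{L^2(B_4)}\le\Lambda_0\sigma^{s-1},\qquad\langle\mathbb P(B_4)+\varepsilon^{-2}S^2\rangle\le\Lambda_0,\qquad\langle\mathcal E\rangle\le a_0.$$

The small constants $\kappa$ (in Lemma 4) and $a_0$ are fixed below, independently of $\eta$. Choose $\Lambda_0$ large and $c_1$ small. Lemmas 1 and 4 and Markov's inequality then give the following. Outside an event of probability $\eta+o(1)$, if $\mathrm{Err}\le c_1$, all $z$ outside a set of measure $\eta/3$ are good.

Fix a good $z$. Constants denoted $C'$ may depend on $\kappa,a_0,\Lambda_0$, while the others do not. We will prove
$$D(1)\le C'\sigma^{2s-2}.\tag{17}$$

**Step 3: Bounds throughout the cell.** By (16), for $f\in C_c^2(B_4)$ and any two times $t',t''$ of the cell,
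$$\Big|\int f\,d(\mathbb P_{t'}-\mathbb P_{t''})\Big|\le C'\sigma\|f\|_{C^2}.\tag{18}$$
The bound on $G$ shows that $\widehat{\mathbb Q}$ gives mass $\gtrsim1$ to each ball of fixed radius in $B_4$.

At some time, $\mathcal E\le a_0$. At that time, $h-g$ is within $C\sqrt{a_0}$ in $H^s(B_4)$ of a polynomial of degree less than $s$. The absolute value of this polynomial exceeds half its maximum on a ball of fixed radius. For small $a_0$, the second term of $\mathcal E$ therefore forces $\|h-g\|_{H^s(B_4)}\lesssim\sqrt{a_0}$.

Test (16) at that time with fixed bumps, and then use (18). At all times of the cell,
$$\mathbb P(B_3)\lesssim1,\qquad\int\chi\,d\mathbb P\asymp1,$$
where $\chi$ is the bump fixed in Appendix F.

Also $\int\chi e^hd\widehat{\mathbb Q}=\int\chi\,d\mathbb P+O(Y(1)+\sqrt\lambda)$, and the oscillation of $h$ on $B_R$ is $O(Y(R))$. Hence there are constants $c_0>0$ and $K_0\ge\|g_0\|_\infty+1$ such that, at any time and for $1\le R\le3$,
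$$Y(R)\le c_0\quad\Longrightarrow\quad|h|\le K_0\text{ on }B_R.\tag{19}$$
We use Lemma 5 with this $K_0$.

For small $a_0$, Lemma 5(a) at the time chosen above, together with (18), shows that $B_3$ is always filled. Lemma 5(b) with $n=s$ and interpolation give $Y(3)\lesssim S+\|\nabla^sh\|_{L^2(B_3)}$. Therefore
$$\langle Y(3)^2\rangle\lesssim a_0+o(1).\tag{20}$$

Finally, integrating (15) over the cell against $0\le\varphi\in C_c^2(B_3)$ gives
$$-\Big\langle\int\varphi\Delta h\,d\mathbb P\Big\rangle\le C'\log(1/\tau)\Big(\frac{\varepsilon^2}\delta+\varepsilon+\tau\Big)\|\varphi\|_{C^2}\le\sigma^{2s-2}\|\varphi\|_{C^2}.\tag{21}$$

**Step 4: A local inequality.** Let $1\le R-\gamma<R\le3$, and put $R'=R-\gamma/2$. Choose $0\le\varphi\le1$, equal to one on $B_{R-\gamma}$ and supported in $B_{R'}$, with $|\nabla^j\varphi|\lesssim\gamma^{-j}\sqrt\varphi$ for $j\le s$. The $2s$-th power of a standard cutoff will do.

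Test the first equation of (16) with $\varphi\Delta h$. After integration by parts, the leading term is $-\int\varphi|\nabla^{s+1}h|^2$. Young's inequality gives
$$cX(R-\gamma)^2\le-\int\varphi\Delta h\,d\mathbb P+I+C\gamma^{-2s}Y(R')^2+C\lambda,\qquad I=\int\varphi e^h\Delta h\,d\widehat{\mathbb Q}.\tag{22}$$
We have $\sup_{B_{R'}}|\Delta h|\lesssim Y(R')$. Testing (16) with $\varphi$ bounds $\int\varphi e^hd\widehat{\mathbb Q}$, and yields
$$I\lesssim Y(R')\big(1+\gamma^{-s}Y(R')\big).\tag{23}$$
With $R=3$ and $\gamma=1$, equations (20) to (23) show that $D(2)\lesssim\sqrt{a_0}+o(1)$.

**Step 5: Improvement.** Let $\omega=1/(2s+d)$ and $\bar r=C_2(D(R)+\sigma)^\omega$, with $C_2$ large. Suppose that $D(R)\le c_0^2$ and $\bar r\le\gamma/2$.

At some time, $Y(R)^2\le D(R)$. Apply (19) and Lemma 5(a) with $n=s$ at that time, and transfer the result to other times by (18). For a ball of radius $\bar r$ in $B_R$, the total error is at most
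$$C\bar r^{d/2-s}\big(D(R)^{1/2}+\Lambda_0\sigma^{s-1}\big)+C'\sigma\bar r^{-2}\le2c_*\bar r^d.$$
Here we used $s+d/2\ge d+2$. All such balls are thus filled at all times.

Apply Lemma 5(b) with $n=s+1$, interpolate on each ball, and sum over a covering with bounded overlap. Since $\bar r\ge\sigma$,
$$Y(R')\lesssim\bar rX(R)+\sigma^{1-s}S.\tag{24}$$

We now bound $I$ in two cases.

- If $Y(R)>c_0$, then $X(R)>c_0$, and (23) gives $I\lesssim\gamma^{-s}X(R)Y(R')$.
- If $Y(R)\le c_0$, then (19) applies. Decompose $\widehat{\mathbb Q}$ by Lemma 4, integrate the $q$ term by parts, and use that $H^{s-1}$ is an algebra. This gives
$$I\lesssim\gamma^{-1}\|\nabla h\|_{L^1(B_{R'})}+\kappa\|\nabla^2h\|_{L^1(B_{R'})}+\gamma^{-s}\Lambda_0\sigma^{s-1}X(R).$$
By Lemma 5(c) with $\ell=\sigma$, the first two terms are
$$\lesssim(\kappa+\bar r/\gamma)\big(S/\sigma+\Lambda_0\sigma^{s-1}X(R)+X(R)^2\big).$$

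Average (22) in time. Use (21), (24), Young's inequality and $\langle S^2\rangle\le\Lambda_0\sigma^{4s-2}$. We obtain
$$D(R-\gamma)\le C_3(\kappa+\gamma^{-2s}\bar r)\,D(R)+C'\gamma^{-2s}\sigma^{2s-2}.\tag{25}$$

**Step 6: Iteration.** Put $\theta=2^{-4s^2/\omega}$ and fix $\kappa$ with $C_3\kappa\le\theta/2$. Let
$$n=\Big\lfloor\frac{\omega\log_2(1/\sigma)}{4s}\Big\rfloor,\qquad\gamma_i=2^{-2-\min(i,\,2n-1-i)}\quad(0\le i<2n).$$
Set $R_0=2$, $R_{i+1}=R_i-\gamma_i$ and $D_i=D(R_i)$. Then $R_{2n}\ge1$ and $\gamma_i^{-2s}\lesssim\sigma^{-\omega/2}$.

We claim that $D_i\le\theta^iD_0+\sigma$. If this holds at $i$, then
$$\gamma_i^{-2s}\bar r\lesssim(2^{2s}\theta^\omega)^iD_0^\omega+\sigma^{\omega/2}\le D_0^\omega+\sigma^{\omega/2}.$$
For small $a_0$, the hypotheses of Step 5 therefore hold, and (25) gives
$$D_{i+1}\le\theta D_i+C'\gamma_i^{-2s}\sigma^{2s-2}.$$
The last term is at most $\sigma/2$, which proves the claim. Summing the recursion,
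$$D(1)\le\theta^{2n}D_0+C'\sigma^{2s-2}\sum_{j\ge0}(2^{2s}\theta)^j.$$
Since $\theta^{2n}\lesssim\sigma^{2s}$ and $2^{2s}\theta\le1/2$, this proves (17).

**Step 7: Conclusion.** For fixed $L$, (17) gives
$$\big\langle\|\psi_{L\sigma}*(\varepsilon^2-\Delta)^sh\|_{L^2(B_{1/2})}^2\big\rangle\lesssim(L\sigma)^{2-2s}D(1)+\lambda\le C'L^{2-2s}.$$
Return to the original variables, and take $\Lambda$ large, independently of $L$. For every good $(x,t)$, the set in (11) occupies at most a fraction $\eta/(3T)$ of $B(x,\varepsilon/2)\times[t,t+\delta]$. Averaging over $z$ bounds its measure by $2\eta/3+2\delta\le\eta$. ∎

## F Auxiliary Lemmas

**Lemma 3 (The sample resolves scale $\varepsilon$).** *There is a grid of side $r\le\varepsilon$ such that the following holds with probability tending to one. For every cube $\square$ of the grid, every $f\in\mathcal H$, and $m\in\{\widehat{\mathbb Q}-\mathbb Q,\ \mathbb P_0-\rho_0\}$,*
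$$\Big|\int_\square f\,dm\Big|\le o(1)\,r^{d/2}\big(\|f\|_{L^2(\square)}+\varepsilon^s\|\nabla^sf\|_{L^2(\square)}\big),$$
$$\|f\|^2_{L^2(\square)}\lesssim\int_\square f^2d\widehat{\mathbb Q}+\lambda\|\nabla^sf\|^2_{L^2(\square)}.$$

*Proof.* Choose $\nu>0$ and $r$, with $1/r$ an integer, such that $\delta N^\nu\le r\le\varepsilon N^{-\nu}$. Apply Bernstein's inequality and a union bound over cubes and rescaled monomials. This gives
$$\Big|\int_\square\pi\,dm\Big|\lesssim N^{-\nu/4}r^d\sup_\square|\pi|$$
for all polynomials of degree at most $2s-2$.

Both claims follow for polynomials of degree less than $s$. By Bramble–Hilbert, a general $f$ is uniformly within $Cr^{s-d/2}\|\nabla^sf\|_{L^2(\square)}$ of such a polynomial. ∎

**Lemma 4 (Decomposition of the sample).**

*(a) For $0<\kappa\le\frac12\min q$, one can write $\widehat{\mathbb Q}=(q+\xi)\,dx+\Xi$, with a function $G\ge0$, so that*
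$$\|\xi\|_\infty\le\kappa,\qquad|\langle\Xi,f\rangle|\le\int G\sum_{j<s}|\nabla^jf|,\qquad\mathbb E\|G\|_2\le C_\kappa\delta^{s-1}.$$

*(b) If $d\ge2$, then with probability tending to one, for all $f\in\mathcal H$,*
$$\Big|\int f\,d(\widehat{\mathbb Q}-\mathbb Q)\Big|\lesssim(\log N)^2\big(\delta\|\nabla f\|_1+\delta^s\|f\|_{\mathcal H}\big).$$

*Proof.* Take a smooth Littlewood–Paley decomposition
$$\widehat{\mathbb Q}-\mathbb Q=\xi_{\rm hi}+\sum_{j\ge0}\xi_j.$$
Here $\xi_{\rm hi}$ has frequencies at least $1/\delta$. Each of the $O(\log N)$ nonzero blocks $\xi_j$ has frequencies comparable to $1/r_j$, where $r_j=2^j\delta$. Let $\Pi_j$ be a smooth annular multiplier equal to one on these frequencies. Its kernel is bounded in $L^1$.

Each Fourier coefficient has variance at most $1/N$. Thus $\mathbb E\|\xi_{\rm hi}\|_{H^{-n}}^2\lesssim\delta^{2n}$ for $n>d/2$. Bernstein's inequality gives
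$$\Pr(|\xi_j(x)|>u)\le2\exp\big(-c2^{jd}\min(u,u^2)\big).\tag{26}$$

For (a), let $\kappa_j=c\kappa2^{-j/4}$ and $\xi=\sum_j\Pi_j(\xi_j1_{|\xi_j|\le\kappa_j})$. Then $\|\xi\|_\infty\le\kappa$ for small $c$. By (26), the remainder satisfies
$$\mathbb E\|\Xi\|_{H^{1-s}}\lesssim\delta^{s-1}+\sum_jr_j^{s-1}e^{-c_\kappa2^{j/2}}\le C_\kappa\delta^{s-1}.$$
The Riesz representation of $\Xi$ on $H^{s-1}$ supplies $G$.

For (b), (26) and a net of polynomial size give $\|\xi_j\|_\infty\lesssim2^{-jd/2}\log N$ for all $j$. Since $\|\Pi_jf\|_1\lesssim r_j\|\nabla f\|_1$ and $d\ge2$, each block contributes $O(\delta\log N\,\|\nabla f\|_1)$. Markov's inequality handles $\xi_{\rm hi}$. ∎

**Filled balls.** By equivalence of norms, there is $\vartheta\in(0,1)$ with the following property. On any ball $B$ of radius $r$, every vector polynomial $\pi$ of degree less than $s$ satisfies $|\pi|\ge\frac12\sup_B|\pi|$ on some sub-ball of radius $\vartheta r$.

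Fix a nonzero smooth $0\le\chi\le1$ supported in the unit ball. The *bumps* of $B$ are the functions $\chi((\cdot-y)/(\vartheta r))$ with $B(y,\vartheta r)\subset B$. Fix a finite $K_0$, equal to $K$ when $K$ is finite, and put
$$c_*=\tfrac18e^{-K_0}(\min q)\,\vartheta^d\int\chi.$$
We call $B$ *filled* if each of its bumps has integral at least $c_*r^d$ against $\mathbb P+\mu_-$.

Fix $\beta\in(1,2)$ with $(s-2)\beta>d$, and recall that $b_n=\sum_{j=1}^n|\nabla^jh|$.

**Lemma 5 (Sampling by the source).** *Let $h$ be the witness of $\mathbb P$. Let $B$ have radius $r\le1/4$, and let $n\in\{s,s+1\}$. The constants below do not depend on $\kappa$.*

*(a) If $|h|\le K_0$ on $B$, every bump $\chi'$ of $B$ satisfies*
$$\int\chi'\,d(\mathbb P+\mu_-)\ge3c_*r^d-Cr^{1-s}\int_BG-C\lambda r^{n-2s}\int_Bb_n.$$

*(b) If $B$ is filled and $i\in\{1,2\}$, then*
$$\sup_B\big(|\nabla h|+r|\nabla^2h|\big)\lesssim\Big(r^{-d}\int_B|\nabla h|^i\,d\mathbb P\Big)^{1/i}+r^{n-1}\Big(r^{-d}\int_B|\nabla^nh|^\beta\Big)^{1/\beta}.$$

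*(c) Let $0<\ell\le\bar r\le1/4$, and let $\Omega'$ be the $\bar r$-neighbourhood of $\Omega$. Suppose that $|h|\le K_0$ on $\Omega'$, and that every ball of radius $\bar r$ centred in $\Omega$ is filled. With $X=\|b_{s+1}\|_{L^2(\Omega')}$,*
$$\|\nabla^2h\|_{L^1(\Omega)}+\frac{\|\nabla h\|_{L^1(\Omega)}}{\bar r}\lesssim\frac1\ell\int_{\Omega'}|\nabla h|\,d\mathbb P+\big(\ell^{s-1}+\|G\|_{L^2(\Omega')}+\lambda X\big)X.$$

*In the rescaled variables of (16), the same statements hold for radii at most $4$, with $\lambda$ replaced by $1$.*

*Proof.* (a) On $B$, (4) gives $\mathbb P+\mu_-\ge e^{-K_0}\widehat{\mathbb Q}+\lambda Ah$. By Lemma 4, the first term contributes at least $4c_*r^d-Cr^{1-s}\int_BG$. The term $\lambda h$ costs at most $c_*r^d$. In each remaining term $\Delta^jh$, with $1\le j\le s$, move $j$ derivatives onto $\chi'$ if $n=s$, and $j-1$ derivatives if $n=s+1$.

(b) Let $\mathcal R$ be the last term of the claimed bound. Bramble–Hilbert gives a vector polynomial $\pi$ of degree less than $s$ with
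$$\sup_B\big(|\nabla h-\pi|+r|\nabla(\nabla h-\pi)|\big)\lesssim\mathcal R.$$
On the support of some bump, $|\nabla h|\ge\frac12\sup_B|\pi|-C\mathcal R$. This support has $(\mathbb P+\mu_-)$-mass at least $c_*r^d$, and $\nabla h$ vanishes $\mu_-$-almost everywhere by (5). This bounds $\sup_B|\pi|$. The claim follows because $r\sup_B|\nabla\pi|\lesssim\sup_B|\pi|$.

(c) Restrict $G$ and $b_{s+1}$ to $\Omega'$. Let $\mathsf M$ be the Hardy–Littlewood maximal operator, and put $b^*=(\mathsf M(b_{s+1}^\beta))^{1/\beta}$. Since $\beta<2$, we have $\|b^*\|_2\lesssim X$. Also $\|\mathsf MG\|_2\lesssim\|G\|_2$.

For $x\in\Omega$, define
$$r(x)=\min\Big\{\bar r,\ \big(\ell^{s-1}+C_1(\mathsf MG+\lambda b^*)(x)\big)^{1/(s-1)}\Big\}.$$
For $C_1$ large, $B(x,r(x))$ is filled, either by hypothesis or by (a) with $n=s+1$. Part (b) gives
$$|\nabla^2h(x)|+\frac{|\nabla h(x)|}{\bar r}\lesssim\int_{\Omega'}\frac{|\nabla h(y)|\,d\mathbb P(y)}{\max(\ell,|x-y|)^{d+1}}+\big(\ell^{s-1}+\mathsf MG(x)+\lambda b^*(x)\big)b^*(x).$$
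Integrate over $x\in\Omega$ and apply Cauchy–Schwarz.

In the rescaled variables, the operator has bounded coefficients and the same zeroth-order term $\lambda h$. The proof is therefore unchanged. ∎
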